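# Size versus Integrality Gap for Relaxations of the Maximum Clique Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how large a linear or semidefinite relaxation of the clique polytope must be, in the worst case, to have integrality gap at most $\rho$. The relaxation may use additional variables and may depend arbitrarily on the graph, but not on the weights.

For graphs on $n$ vertices that are covered by $k\le n/2$ stable sets, and for $1\le\rho\le\min\{k,(n/k)^{1-\varepsilon}\}$ with $\varepsilon>0$ fixed, the answer is $(n/k)^{\Theta(k/\rho)}$. The upper bound comes from convexifying over stable sets, as proposed by Balas, Ceria, Cornuéjols and Pataki. In this range, no semidefinite construction improves on its worst-case size by more than a constant factor in the exponent.

For arbitrary graphs and $4\le\rho\le\sqrt n$, the answer is $\exp(n/\rho^{2+o(1)})$ as $\rho\to\infty$, and it is attained by cutting planes in the original variables. In particular, the best gap that linear or semidefinite relaxations of polynomial size can guarantee is $n^{1/2-o(1)}$. The lower bounds apply a recent rank inequality of Pelleriti and Pokutta to graphs built from codes.

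## 1 Introduction

Let $G=(V,E)$ be a graph. A set of pairwise adjacent vertices is a *clique*, and a set of pairwise nonadjacent vertices is *stable*. We write $C(G)$ for the convex hull of the incidence vectors of the cliques, and

$$\omega(G,w)=\max\{wx: x\in C(G)\}.$$

A *relaxation of size $\sigma$* is a set

$$Q=\{x\in\mathbb R^V:\ A(x,y)\succeq0,\ e(x,y)=0\ \text{ for some } y\}\ \supseteq\ C(G),\tag{1}$$

where $A$ is an affine map into the symmetric matrices of order $\sigma$, and $e=0$ is a finite system of linear equations. The relaxation is *linear* if $A$ is diagonal, in which case $\sigma$ counts inequalities. It has *gap at most $\rho$* if

$$wx\le\rho\,\omega(G,w)\qquad\text{for all }x\in Q\text{ and all }w\ge0.$$

We place no restriction on the coefficients in (1), or on the time needed to find them.

Balas, Ceria, Cornuéjols and Pataki [1] compared several ways of tightening such relaxations. They showed that one lift-and-project step can impose integrality on an entire stable set, so that $k$ steps produce $C(G)$ when $k$ stable sets cover $V$. They also tested semidefinite constraints, which gained little once stable set inequalities were present. Their study leads to a general question: how much strength can be bought with a given size, and does any construction, linear or semidefinite, buy substantially more than convexification over stable sets?

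Let $LP(n,k,\rho)$ be the least $\sigma$ such that every graph with at most $n$ vertices and a cover by $k$ stable sets has a linear relaxation of size at most $\sigma$ and gap at most $\rho$. Define $SDP(n,k,\rho)$ in the same way, allowing all relaxations (1). We omit $k$ when the graph is unrestricted. Logarithms are to base 2.

Our main result, Theorem 5.2, says that for every $\varepsilon\in(0,1)$ there is $c>0$ such that

$$(n/k)^{ck/\rho}\ \le\ SDP(n,k,\rho)\ \le\ LP(n,k,\rho)\ \le\ (n/k)^{11k/\rho}\tag{2}$$

whenever $n\ge2k$ and $1\le\rho\le\min\{k,(n/k)^{1-\varepsilon}\}$. For unrestricted graphs and $4\le\rho\le\sqrt n$, Theorem 5.4 gives

$$\frac n{\rho^2}\,2^{-O(\sqrt{\log\rho\,\log\log\rho})}\ \le\ \log SDP(n,\rho)\ \le\ \log LP(n,\rho)\ \le\ \frac{41\,n\log\rho}{\rho^2}.\tag{3}$$

Exponential lower bounds for exact linear formulations are due to Fiorini et al. [11] and were improved by Göös, Jain and Watson [12]. Bazzi, Fiorini, Pokutta and Svensson [3] proved that relaxations of polynomial size have unbounded gap. They also noted that a result of Feige and Jozeph [10] gives gap $O(\sqrt n)$ with $O(n)$ inequalities. Recently, Pelleriti and Pokutta [17] proved $SDP(n,\rho)=2^{\Omega(n)}$ for every fixed $\rho$. The bounds (3) show that the exponent $1/2$ in the Feige–Jozeph bound is optimal, even for semidefinite relaxations.

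Gaps of $n^{1-\varepsilon}$ are known in two other settings. One is the Lasserre hierarchy [6, 18]. The other requires a single linear program to serve all graphs on $n$ vertices [5, 7]. Neither setting includes all relaxations (1), as the $O(\sqrt n)$ upper bound shows.

In Section 2 we describe the two linear relaxations that give the upper bounds.

In Section 3 we recall how a relaxation factorizes its slacks, and we state the rank inequality of [17]. It is the only nonelementary result that we use without proof, apart from semidefinite duality.

In Section 4 we construct the hard graphs. In Section 5 we choose their parameters and prove (2) and (3).

Finally, Section 6 returns to the procedures of [1]. In the range of (2), they can need $\Omega(k/\rho)$ rounds to reach gap $\rho$ from any small initial relaxation, even if every round uses all stable sets and the semidefinite constraint.

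We write $B(m,r)=\sum_{i\le r}\binom mi$, and use the estimate $B(m,r)\le(em/r)^r$ for $1\le r\le m$.

## 2 Two linear relaxations

Both upper bounds are elementary. The first uses a cover by stable sets. The second applies to every graph and needs no additional variables.

### 2.1 Convexifying over stable sets

Let $G$ have at most $n$ vertices and be covered by $k$ stable sets, which we may assume to be disjoint.

**Procedure A**

1. *Split the stable sets into at most $2k$ pieces in all, each with at most $\lceil n/k\rceil$ vertices.*
2. *Put $r=\lfloor\rho\rfloor$. Distribute the pieces into $r$ groups of at most $\lceil2k/r\rceil$ pieces. Let $T_1,\dots,T_r$ be the vertex sets of the groups.*
3. *For each $i$, require the restriction of $x$ to $T_i$ to lie in $C(G[T_i])$.*

By Corollary 2.8 of [1], the condition in Step 3 is obtained by applying Procedure 2 of that paper to the pieces of $T_i$ in turn, and keeping the inequalities supported on $T_i$.

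**Theorem 2.1** *If $n\ge2k$ and $1\le\rho\le\min\{k,n/k\}$, Procedure A gives a linear relaxation with gap at most $\rho$ and size at most $(n/k)^{11k/\rho}$.*

**Proof:** Each group contributes at most $\omega(G,w)$ to $wx$, so the gap is at most $r$.

A group has at most $4k/\rho+1\le5k/\rho$ pieces, and a clique meets each piece at most once. Since $1+\lceil n/k\rceil\le(n/k)^2$, the graph $G[T_i]$ has at most $(n/k)^{10k/\rho}$ cliques. Step 3 can be written with equations and one nonnegative multiplier for each of these cliques. There are $r\le n/k$ groups. □

### 2.2 Cutting planes in the $x$-space

Bounds of the following type are known for general convex bodies; see Barvinok [2]. We give a direct argument. The point $a$ in Step 1 is familiar from the entropy of antiblocking sets [8].

Let $G$ have at most $n$ vertices, and put $r=\lfloor\rho/2\rfloor$ and $s=\lceil n/r^2\rceil$.

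**Procedure B**

1. *Let $W=\{w\ge0:\omega(G,w)\le1\}$, and choose $a\in W$ maximizing $\prod_v a_v$.*
2. *Impose $x\ge0$ and $ax\le1$.*
3. *Add every inequality $\sum_v m_va_vx_v\le1$ that is valid for $C(G)$, where $m\ne0$ is a nonnegative integer vector with at most $s$ nonzero entries and $\sum_v m_v\le n$.*

**Theorem 2.2** *If $4\le\rho\le\sqrt n$, Procedure B gives a relaxation with gap at most $\rho$, defined by at most $\rho^{41n/\rho^2}$ inequalities in the $x$-space.*

**Proof:** It suffices to bound $wx$ for $w\in W$. The vector $a$ is positive, and its optimality gives $\sum_v(w_v-a_v)/a_v\le0$. Thus $\sum_v w_v/a_v\le n$.

The set $H=\{v:w_v>ra_v\}$ therefore has at most $n/r$ elements. Split it into parts $H_1,\dots,H_r$ of size at most $s$, and put $m_v=\lfloor w_v/a_v\rfloor$. For each nonempty $H_i$, the inequality $\sum_{v\in H_i}m_va_vx_v\le1$ is dominated by $wx\le1$, so it is added in Step 3. Every point of the relaxation then satisfies

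$$wx\le r\,ax+\sum_{i=1}^r\sum_{v\in H_i}m_va_vx_v\le2r\le\rho.$$

At most $\binom ni^2$ of the vectors $m$ have exactly $i$ nonzero entries, so there are at most $n+B(n,s)^2$ inequalities. Since $r\ge\rho/3$, we have $s\le10n/\rho^2$. Also $B(n,s)\le(er^2)^s\le\rho^{2s}$. Finally $n\le\rho^{2n/\rho^2}$, because $(\log u)/u$ decreases for $u\ge e$. These estimates give the stated size. □

## 3 Semidefinite relaxations and factorizations

The connection between relaxations and factorizations is due to Yannakakis [19] and, for general cones, to Gouveia, Parrilo and Thomas [13]. We need the following form of it.

**Lemma 3.1** *If $wx\le\beta$ is valid for the relaxation (1), there are $\mu\ge0$ and $Z\succeq0$ such that*

$$\beta-wx=\mu+\operatorname{tr}(ZA(x,y))$$

*for all feasible $(x,y)$.*

**Proof:** Let $\xi^0$ be a relative interior point of the feasible set. For every feasible $\xi$, the point $\xi^0$ is a convex combination, with positive coefficients, of $\xi$ and a feasible point. Hence $\ker A(\xi^0)\subseteq\ker A(\xi)$, and this inclusion extends to the affine hull of the feasible set.

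Restrict the variables to this affine hull, and compress $A$ to the range of $A(\xi^0)$. The resulting system describes the same set and is strictly feasible. Semidefinite duality gives $\mu$ and a positive semidefinite multiplier, which we extend by zero to obtain $Z$. □

**Corollary 3.2** *$SDP(n,k,\rho)\ge\sqrt n$ for all $n,k,\rho\ge1$.*

**Proof:** Take a relaxation of finite gap for the edgeless graph on $n$ vertices, and apply Lemma 3.1 to an upper bound on each $x_v$. On the feasible set, $x$ is then an affine function of $A(x,y)$. Since $C(G)$ has dimension $n$, we get $n\le\sigma(\sigma+1)/2\le\sigma^2$. □

The *psd rank* of a nonnegative matrix $N$ is the least order of positive semidefinite matrices $X_i,Y_j$ with $N_{ij}=\operatorname{tr}(X_iY_j)$. By Lemma 3.1, if some inequalities are valid for a relaxation of size $\sigma$, the matrix of their slacks at the cliques has psd rank at most $\sigma+1$.

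A random string in $\mathbb F_2^m$ is *$r$-wise uniform* if its restriction to every set of at most $r$ coordinates is uniformly distributed. The *degree* of a function $\mathbb F_2^m\to\mathbb R$ is its degree as a multilinear polynomial in the signs $(-1)^{u_1},\dots,(-1)^{u_m}$.

The next result is Main Theorem 1 of Pelleriti and Pokutta [17], whose proof builds on work of Kothari and Lin [14].

**Theorem 3.3 ([17])** *There are absolute constants $c_1,c_2>0$ with the following property. Let $I,J$ be finite sets and let $d\ge1$ be an integer. Let $\phi:I\to\mathbb F_2^m$ and $\psi:J\to\mathbb F_2^m$ be such that $\phi(i)$ and $\psi(j)$ are $2d$-wise uniform for uniform $i$ and $j$. Let the functions $F_j:\mathbb F_2^m\to\mathbb R$ have degree at most $d$, and assume that*

$$N_{ij}=F_j(\phi(i))\in[0,1]\qquad\text{for all }i,j.$$

*Let $\xi\in\mathbb F_2^m$ have independent entries, each equal to 1 with probability $\eta\in(0,1/2)$. If $\mathbb E_{j,\xi}F_j(\psi(j)+\xi)\le-\delta<0$, then*

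$$c_2\,(\operatorname{rank}_{psd}N)^2\ \ge\ \delta\exp(c_1d\,\eta^{3/2}).$$

In [17] the last factor in the exponent is $(1-\sqrt{1-2\eta})^{3/2}$, which is at least $\eta^{3/2}$.

## 4 A family of hard graphs

If $k$ stable sets cover $V$, their inequalities give $x(U)\le k$ for every $U\subseteq V$, where $x(U)=\sum_{v\in U}x_v$. We show that halving this bound can be very expensive, even if it is required only for sets $U$ whose cliques are far smaller than $k$.

**Theorem 4.1** *There is an absolute constant $c_0\in(0,1/1000]$ with the following property. Let $k,s,\ell,t$ be positive integers with $s\le k/2$ and $2\le t\le\ell/2$. Put*

$$\tau=t/\ell,\qquad \Delta=s\,\tau^7(s/k)^{2/t}.$$

*Assume that $\Delta\ge1/c_0$ and*

$$(k/s)\,(2/\tau)^{4t}\le2^\ell.\tag{4}$$

*Then there is a graph $G$ on $k2^\ell$ vertices, covered by $k$ stable sets, for which the following holds. If a relaxation satisfies $x(U)\le k/2$ for every $U$ that contains no clique of size $s$, then its size is at least $2^{c_0\ell\Delta}$.*

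The graph is a consistency graph in the sense of Feige et al. [9]. Constraints given by codes of large dual distance have been used to produce gaps for the Lasserre hierarchy [4, 18]. As in [17], our objective functions are indexed by a coset of a linear code.

Two further choices give the exponent $\ell\Delta$. We add an independent codeword to each constraint's part of the string $\psi$, which multiplies the independence guaranteed by expansion by about $t$. We also accept all words within distance $2t$ of the code, which permits noise of rate $\tau/2$. When $\tau$ is a small constant, the accepted words remain a tiny fraction of all words.

### 4.1 The construction

Put

$$M=\lfloor\tau s/2\rfloor,\qquad D=\frac{s\,\tau^4(s/k)^{2/t}}{1000}.$$

Since $\tau s\ge\Delta\ge1000$, we have $M\ge\tau s/4$.

Consider a $k\times\ell$ array $p$ with entries in $\{1,\dots,M\}$. We say that position $(j,i)$ of the array *addresses* the pair $(i,p_{ji})$.

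**Lemma 4.2** *There is an array $p$ in which every nonempty set $J$ of at most $D$ rows addresses more than $(\ell-t)|J|$ distinct pairs.*

**Proof:** Choose the entries independently and uniformly. Fix $h\le D$ rows and reveal their entries one at a time. Each position repeats an earlier address with conditional probability at most $h/M$. Failure requires at least $th$ repetitions, so it has probability at most

$$\binom{\ell h}{th}\Big(\frac hM\Big)^{th}\le\Big(\frac{eh}{\tau M}\Big)^{th}.$$

There are at most $(ek/h)^h$ choices of rows. Using $\tau M\ge\tau^2s/4$ and $t\ge2$, we get

$$
\begin{aligned}
\frac{ek}h\Big(\frac{eh}{\tau M}\Big)^t
&=\frac{e^2k}{\tau M}\Big(\frac{eh}{\tau M}\Big)^{t-1}\\
&\le\frac{4e^2k}{\tau^2s}\Big(\frac{4e\tau^2}{1000}\Big)^{t-1}\Big(\frac sk\Big)^{2(t-1)/t}
\le\frac{16e^3}{1000}<\frac13 .
\end{aligned}
$$

The total failure probability is at most $\sum_{h\ge1}3^{-h}<1$. □

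Fix such an array.

**Construction**

1. *The vertices of $G$ are the pairs $(j,a)$ with $1\le j\le k$ and $a\in\mathbb F_2^\ell$.*
2. *Vertices $(j,a)$ and $(j',a')$ are adjacent if $j\ne j'$ and $a_i=a'_i$ for every $i$ with $p_{ji}=p_{j'i}$.*

The $k$ sets $\{j\}\times\mathbb F_2^\ell$ are stable and cover $G$. For $z\in\mathbb F_2^{\ell\times M}$, define

$$z[j]=(z_{i,p_{ji}})_{i=1}^\ell,\qquad K_z=\{(j,z[j]):1\le j\le k\}.$$

Each $K_z$ is a clique. Conversely, the vertices of a clique prescribe consistent values for the entries of $z$ that they address. Thus every clique is contained in some $K_z$.

### 4.2 The objective functions

We need a linear code $\mathcal E\subseteq\mathbb F_2^\ell$ with $|\mathcal E|\le2B(\ell,2t)$ such that every nonzero word of $\mathcal E^\perp$ has Hamming weight at least $2t$.

To obtain one, take the span of $m=\lceil\log B(\ell,2t)\rceil$ independent uniform vectors. A fixed nonzero word is orthogonal to all of them with probability $2^{-m}$, and fewer than $2^m$ nonzero words have weight below $2t$.

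Let $\mathcal P$ be the set of words within distance $2t$ of $\mathcal E$. Then

$$\mathcal P+\mathcal E=\mathcal P,\qquad|\mathcal P|\le2B(\ell,2t)^2\le2\Big(\frac e{2\tau}\Big)^{4t}.\tag{5}$$

To each $u=(u_1,\dots,u_k)\in(\mathbb F_2^\ell)^k$ we associate the vertex set

$$U(u)=\{(j,a):a+u_j\in\mathcal P\}.$$

For $z\in\mathbb F_2^{\ell\times M}$ and $b=(b_1,\dots,b_k)\in\mathcal E^k$, put

$$\psi(z,b)=(z[1]+b_1,\dots,z[k]+b_k).$$

The map $\psi$ is linear. We denote its image by $\mathcal L$.

**Lemma 4.3** *There is a string $u^0$ such that none of the sets $U(u)$, $u\in u^0+\mathcal L$, contains a clique of size $s$.*

**Proof:** Choose $u^0$ uniformly. For fixed $z$, the number $|K_z\cap U(u^0)|$ is binomial with parameters $k$ and $\pi=|\mathcal P|/2^\ell$. By (4) and (5),

$$\frac{ek\pi}s\le2e\Big(\frac e4\Big)^{4t}\le6\cdot4^{-t}<2^{-t/2}.$$

So this number is at least $s$ with probability at most $\binom ks\pi^s<2^{-ts/2}$. There are $2^{\ell M}\le2^{ts/2}$ choices of $z$. Hence some $u^0$ satisfies $|K_z\cap U(u^0)|<s$ for all $z$.

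If $u=u^0+\psi(z',b)$, the first part of (5) gives

$$|K_z\cap U(u)|=|K_{z+z'}\cap U(u^0)|<s.$$

The lemma follows, since every clique lies in some $K_z$. □

**Lemma 4.4** *Let $d=\lfloor tD\rfloor$. Then $d\ge\ell$, and a uniform element of any coset of $\mathcal L$ is $2d$-wise uniform.*

**Proof:** We have $tD=\ell\Delta/(1000\tau^2)\ge\ell$, which proves the first assertion. For the second, it suffices to show that every nonzero $\gamma=(\gamma_1,\dots,\gamma_k)\in\mathcal L^\perp$ has weight greater than $2d$. The projection of $\mathcal L$ onto any $2d$ coordinates is then surjective.

Let $J=\{j:\gamma_j\ne0\}$, and let $g$ be the weight of $\gamma$. Orthogonality to all $\psi(0,b)$ gives $\gamma_j\in\mathcal E^\perp$ for every $j$. Hence $g\ge2t|J|$.

Orthogonality to all $\psi(z,0)$ means that each pair is addressed by an even number of positions in the support of $\gamma$. These $g$ positions therefore address at most $g/2$ distinct pairs. Consequently, the rows in $J$ address at most

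$$\ell|J|-g/2\le(\ell-t)|J|$$

distinct pairs. Lemma 4.2 forces $|J|>D$, and so $g>2tD\ge2d$. □

### 4.3 The lower bound

**Proof of Theorem 4.1:** Let $Q$ be a relaxation of size $\sigma$ with the stated property. We apply Theorem 3.3 to strings of length $k\ell$.

The rows are indexed by $u\in u^0+\mathcal L$, with $\phi(u)=u$. The columns are indexed by the pairs $(z,b)$, with strings $\psi(z,b)$. Both families of strings are $2d$-wise uniform by Lemma 4.4.

For all $u\in(\mathbb F_2^\ell)^k$, define

$$F_{z,b}(u)=\frac12-\frac1k\sum_{j=1}^k\mathbf 1\big[z[j]+u_j\in\mathcal P\big]=\frac12-\frac{|K_z\cap U(u)|}k .$$

Each summand depends on $\ell$ coordinates of $u$, so $F_{z,b}$ has degree at most $\ell\le d$.

By Lemma 4.3 and $s\le k/2$, the resulting matrix $N$ has entries in $[0,1/2]$. Moreover, the inequalities $x(U(u))/k\le1/2$, for $u\in u^0+\mathcal L$, are valid for $Q$. The entries of $N$ are their slacks at cliques, so $\operatorname{rank}_{psd}N\le\sigma+1$.

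Now let $\xi$ be noise of rate $\eta=\tau/2$, and evaluate $F_{z,b}$ at $u=\psi(z,b)+\xi$. Then

$$z[j]+u_j=b_j+\xi_j,$$

and this word lies in $\mathcal P$ whenever $\xi_j$ has weight at most $2t$. The expected weight of $\xi_j$ is $t/2$. By Markov's inequality, each summand equals 1 with probability at least $3/4$. Thus

$$\mathbb E\,F_{z,b}(\psi(z,b)+\xi)\le-1/4.$$

Since $d\ge tD/2$, we have $d\eta^{3/2}\ge d\eta^2\ge\ell\Delta/8000$. Theorem 3.3 yields

$$c_2(\sigma+1)^2\ge\tfrac14\exp(c_1\ell\Delta/8000).$$

If $c_0$ is small enough in terms of $c_1$ and $c_2$, this inequality and $\ell\Delta\ge1/c_0$ imply $\sigma\ge2^{c_0\ell\Delta}$. □

## 5 The trade-off between size and gap

We first restate Theorem 4.1 in terms of the gap.

**Proposition 5.1** *Let $k,\ell,t$ be positive integers with $2\le t\le\ell/2$, and let $\rho\ge1$ satisfy*

$$4\rho\,(2\ell/t)^{4t}\le2^\ell.\tag{6}$$

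*Then*

$$\log SDP(k2^\ell,k,\rho)\ \ge\ \frac{c_0}{32}\Big(\frac t\ell\Big)^7\frac{k\ell}{\rho^{1+2/t}}.$$

**Proof:** Put $\Gamma=(t/\ell)^7k/\rho^{1+2/t}$. If $\Gamma<16/c_0$, the claimed bound is less than $\ell/2$ and follows from Corollary 3.2.

Otherwise $k/\rho\ge2$, and $s=\lfloor k/(2\rho)\rfloor$ satisfies $s\ge k/(4\rho)$. Then (6) implies (4), and $\Delta\ge\Gamma/16\ge1/c_0$. If $U$ contains no clique of size $s$, a relaxation with gap at most $\rho$ satisfies $x(U)\le\rho s\le k/2$. So Theorem 4.1 applies. □

### 5.1 Graphs covered by $k$ stable sets

Here we take $t$ proportional to $\ell$. Both $\ell/t$ and $\rho^{2/t}$ then remain bounded.

**Theorem 5.2** *For every $\varepsilon\in(0,1)$ there is $c\in(0,1]$ such that, whenever $n\ge2k$ and $1\le\rho\le\min\{k,(n/k)^{1-\varepsilon}\}$,*

$$(n/k)^{ck/\rho}\le SDP(n,k,\rho)\le LP(n,k,\rho)\le(n/k)^{11k/\rho}.$$

**Proof:** The upper bound is Theorem 2.1.

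For the lower bound, choose $\delta\in(0,1/4]$ with $8\delta\log(1/\delta)\le\varepsilon/2$, and an integer $\ell_0\ge\max\{2/\delta,6/\varepsilon\}$. Put

$$\ell=\max\{\ell_0,\lfloor\log(n/k)\rfloor\},\qquad t=\lceil\delta\ell\rceil,\qquad k'=\min\{k,\lfloor n/2^\ell\rfloor\}.$$

If $k'=0$, then $n<2^{\ell_0}$, and Corollary 3.2 gives the result for any $c\le2^{-\ell_0-1}$.

Assume $k'\ge1$. Either $k'=k$, or $\ell=\ell_0$ and $k'\ge n/2^{\ell_0+1}$. In both cases $k'\ge k/2^{\ell_0}$.

We have $2\le t\le2\delta\ell\le\ell/2$. The function $4\tau\log(2/\tau)$ increases on $(0,1/2]$, so $(2\ell/t)^{4t}\le2^{\varepsilon\ell/2}$. Since $n/k<2^{\ell+1}$, we also have $\rho\le2^{1+(1-\varepsilon)\ell}$. Hence

$$4\rho(2\ell/t)^{4t}\le2^{3+(1-\varepsilon/2)\ell}\le2^\ell,$$

which is (6). In particular $\rho\le2^\ell$, so $\rho^{2/t}\le2^{2/\delta}$.

Apply Proposition 5.1 with $k'$ in place of $k$. Since $k'2^\ell\le n$, $k'\le k$ and $\ell\ge\frac12\log(n/k)$, we obtain

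$$\log SDP(n,k,\rho)\ \ge\ \frac{c_0\,\delta^7}{64\cdot2^{\ell_0+2/\delta}}\cdot\frac k\rho\,\log\frac nk .$$

The first factor depends only on $\varepsilon$. □

The case $\rho=1$ shows that exact formulations need size $(n/k)^{\Omega(k)}$ in the worst case, for every $k\le n/2$.

At the other extreme, nonnegativity and the $k$ inequalities of the cover already give gap at most $k$. The next corollary says that, for $k\le n^{1/2-\varepsilon}$, polynomial size improves this guarantee by only a constant factor.

**Corollary 5.3** *Fix $\varepsilon\in(0,1/2)$, and let $c$ be as in Theorem 5.2. Let $a\ge1$, $n\ge4$ and $k\le n^{1/2-\varepsilon}$. Then there is a graph with at most $n$ vertices, covered by $k$ stable sets, on which every relaxation of size at most $n^a$ has gap greater than $ck/(3a)$.*

**Proof:** Put $\rho=ck/(3a)$. We may assume $\rho\ge1$. The hypotheses give $n/k\ge\sqrt n\ge2$ and $\rho\le k\le(n/k)^{1-\varepsilon}$. By Theorem 5.2, gap $\rho$ requires size at least $(n/k)^{3a}>n^a$ on some such graph. □

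### 5.2 Arbitrary graphs

When only $n$ is prescribed, we want $2^\ell$ to be close to $\rho$. This calls for a smaller value of $t$.

**Theorem 5.4** *There is an absolute constant $C$ such that, for $4\le\rho\le\sqrt n$,*

$$\frac n{\rho^2}\,2^{-C\sqrt{\log\rho\,\log\log\rho}}\le\log SDP(n,\rho)\le\log LP(n,\rho)\le\frac{41\,n\log\rho}{\rho^2}.$$

*The upper bound is attained without additional variables.*

**Proof:** The upper bound is Theorem 2.2. For the lower bound, put $\lambda=\log\rho$ and

$$t=\big\lceil\sqrt{\lambda/\log\lambda}\,\big\rceil,\qquad\ell=\lceil\lambda+2+4t\log\lambda\rceil,\qquad k=\lfloor n/2^\ell\rfloor.$$

There is an absolute constant $\rho_0\ge4$ such that, for $\rho\ge\rho_0$, we have $4\le t\le\ell/2$ and $\ell\le2\lambda$. Then $2\ell/t\le\lambda$, so (6) holds. Also $2^\ell\le\rho^2\le n$, so $k\ge n/2^{\ell+1}$.

Each of the quantities $2^\ell/\rho$, $\rho^{2/t}$ and $(\ell/t)^7$ is at most $2^{O(\sqrt{\lambda\log\lambda})}$. Proposition 5.1 now gives the result for $\rho\ge\rho_0$.

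For $\rho<\rho_0$, use $SDP(n,\rho)\ge SDP(n,\rho_0)$ if $n\ge\rho_0^2$, and Corollary 3.2 otherwise. Both cases are covered by increasing $C$. □

**Corollary 5.5** *For every fixed $a$ and all large $n$, there is a graph with at most $n$ vertices on which every relaxation of size at most $n^a$ has gap at least*

$$\sqrt n\;2^{-O(\sqrt{\log n\,\log\log n})}.$$

*For fixed $\varepsilon\in(0,1/2)$, both $LP(n,n^{1/2-\varepsilon})$ and $SDP(n,n^{1/2-\varepsilon})$ equal $\exp(n^{2\varepsilon+o(1)})$.*

**Proof:** For $\rho=\sqrt n\,2^{-C\sqrt{\log n\log\log n}}$, the lower bound of Theorem 5.4 is at least $2^{C\sqrt{\log n\log\log n}}$, which exceeds $a\log n$ for large $n$. The second assertion follows by taking $\rho=n^{1/2-\varepsilon}$. □

## 6 Consequences for lift-and-project

A cutting plane algorithm chooses its stable sets after seeing the objective function, and there may be exponentially many candidates. To cover all such choices, we let one round use every stable set at once.

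For a convex set $P\subseteq\mathbb R^V$, let $\widehat P=\{\mu(1,x):\mu\ge0,\ x\in P\}$. Define $R_+(P)$ to be the set of points $x$ for which there is a symmetric matrix $Y\succeq0$, indexed by $\{0\}\cup V$, such that:

- $Ye_0=\operatorname{diag}Y=(1,x)$;
- $Y_{uv}=0$ for distinct nonadjacent vertices $u,v$;
- $Ye_v\in\widehat P$ for every vertex $v$;
- $Y(e_0-\sum_{v\in S}e_v)\in\widehat P$ for every stable set $S$.

Here $e_0$ and $e_v$ are unit vectors. This is Procedure 3 of [1], applied with all stable sets and with the semidefinite constraint of Lovász and Schrijver [16]. We write $R_+^r$ for the result of $r$ rounds.

The proof of the next lemma uses localizing matrices, as in Lasserre [15].

**Lemma 6.1** *If $G$ has at most $n$ vertices and $Q$ is a relaxation of size $\sigma$, then $R_+^r(Q)$ contains a relaxation of size at most $(\sigma+1)B(n,r)$.*

**Proof:** Let $Q$ be given by (1), and let $\widetilde A$ be the block diagonal matrix with blocks $1$ and $A$. Let $\mathcal R$ be the algebra of real functions on the cliques of $G$. We regard each $x_v$ as an element of $\mathcal R$, and write $x_I=\prod_{v\in I}x_v$.

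Consider linear functionals $\Lambda$ on the formal expressions $f_0+\sum_i f_iy_i$, with $f_i\in\mathcal R$, that satisfy

$$\Lambda(1)=1,\qquad\Lambda(f\,e(x,y))=0\ \text{ for all }f\in\mathcal R,\qquad\big[\Lambda(x_Ix_J\widetilde A(x,y))\big]_{|I|,|J|\le r}\succeq0.\tag{7}$$

Let $Q_r$ be the set of the resulting vectors $(\Lambda(x_v))_{v\in V}$. Evaluation at a clique, together with a feasible $y$ for it, satisfies (7). So $Q_r$ is a relaxation of the stated size. Clearly $Q_0\subseteq Q$. Since $R_+$ preserves inclusions, it remains to show that $Q_r\subseteq R_+(Q_{r-1})$ for $r\ge1$.

Given $\Lambda$, put $x_0=1$ and $Y_{uv}=\Lambda(x_ux_v)$. Then $Y\succeq0$, and the first two conditions on $Y$ hold.

Let $h$ be either $x_v$ or $1-x(S)$ with $S$ stable, and let $\mathbf h$ be its coefficient vector. In $\mathcal R$ we have $h^2=h$, so $\Lambda(h)=\mathbf h^TY\mathbf h\ge0$. If $\Lambda(h)=0$, then $Y\mathbf h=0$.

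Otherwise, define $\Lambda'(f)=\Lambda(hf)/\Lambda(h)$. This functional satisfies (7) with $r-1$ in place of $r$, because $hx_Ix_J=(hx_I)(hx_J)$ and $h$ has degree at most one. Also $Y\mathbf h=\Lambda(h)\,(1,\Lambda'(x))$. In both cases $Y\mathbf h\in\widehat{Q}_{r-1}$. □

**Theorem 6.2** *Let $\varepsilon,c,n,k,\rho$ be as in Theorem 5.2. There is a graph with at most $n$ vertices, covered by $k$ stable sets, with the following property. If $Q$ is a relaxation of size $\sigma$ with $\sigma+1\le(n/k)^{ck/(2\rho)}$, and $R_+^r(Q)$ has gap at most $\rho$, then $r\ge c'k/\rho$. Here $c'>0$ depends only on $\varepsilon$.*

**Proof:** Take a graph that attains $SDP(n,k,\rho)$. Theorem 5.2 and Lemma 6.1 give

$$B(n,r)\ge(n/k)^{ck/(2\rho)},$$

so $r\ge1$. Write $r=\alpha k/\rho$. We may assume $\alpha\le1$. Since $\rho\le n/k$ and $\log(n/k)\ge1$,

$$\log B(n,r)\le r\log\frac{en}r\le\alpha\Big(2+\log\frac e\alpha\Big)\frac k\rho\log\frac nk .$$

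Hence $\alpha(2+\log(e/\alpha))\ge c/2$, which bounds $\alpha$ away from zero. □

For $\rho=1$, the bound of $k$ steps in [1] is therefore optimal up to a constant factor in the worst case. This remains so if the initial formulation is replaced by any semidefinite relaxation of size $(n/k)^{o(k)}$, however it is tailored to the graph.

These are worst-case results. Semidefinite constraints can still help greatly on particular graphs, and we do not bound the size of a branch-and-cut tree built for a single objective function. Procedure B shows that good cuts exist, but gives no efficient way of finding them. It remains open whether the factor $2^{C\sqrt{\log\rho\log\log\rho}}$ in Theorem 5.4 can be replaced by a power of $\log\rho$.
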